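\documentclass[10pt]{amsart}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\WW}{\mathfrak{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Law}{\mathrm{Law}}

\begin{document}

\title[Lower bounds for distances between max-stable distributions]
{Sharp Lower Bounds for Wasserstein Distances between Max-Stable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
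For $d$-variate max-stable laws with unit-$\alpha$-Fr\'echet margins and
$1\le p<\alpha$, Hashorva bounded the $p$-Wasserstein distance in the supremum
norm by $\Gamma(1-p/\alpha)^{1/p}\WW$, where $\WW$ is the least
$\alpha$-Wasserstein distance between de Haan representers. We determine how
much this bound can lose. For $d\ge2$ and $0<\eps\le1/12$, we find the smallest
$p$-Wasserstein distance among pairs with $\WW^\alpha\ge d\eps$, up to factors
depending only on $\alpha$. For fixed $p$, its order is $d^{1/\alpha}\eps$ below
the threshold $p=2\alpha/(\alpha+1)$ and $d^{1/\alpha}\eps^{2/p-1/\alpha}$ above
it, with a logarithmic correction at the threshold. Marshall--Olkin laws attain
these orders. We also show that Hashorva's bound is asymptotically exact for
every fixed pair of laws as $p\uparrow\alpha$, and that a de Haan--LePage
coupling is exactly optimal, among all couplings, for the weak-$L^\alpha$ cost.
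\end{abstract}

\maketitle

\section{Introduction}

Let $\alpha>1$, and let $F_1,F_2$ be max-stable distribution functions on
$\R^d$ whose margins all equal $\exp\{-x^{-\alpha}\}$, $x>0$. Each has a de Haan
representer, that is, a nonnegative random vector $Z^{(k)}$ such that
\[
  V_k(x):=-\log F_k(x)=\E\max_{1\le j\le d}\bigl(Z^{(k)}_j/x_j\bigr)^\alpha,
  \qquad x\in(0,\infty)^d;
\]
see \cite{deHaan,Resnick}. Laws with close representers are close. This paper
asks how close the laws can be when no close representers exist.

Write $\norm{\cdot}$ for the supremum norm, and put
\[
  W_p:=\inf_{X\sim F_1,\,Y\sim F_2}\bigl(\E\norm{X-Y}^p\bigr)^{1/p},
  \qquad
  \WW:=\inf_{Z^{(1)},Z^{(2)}}\bigl(\E\norm{Z^{(1)}-Z^{(2)}}^\alpha\bigr)^{1/\alpha},
\]
where the second infimum runs over all representers and all their couplings.
Hashorva \cite[Theorem~3.3]{Hashorva}, who denotes $\WW$ by
$\WW_{\alpha,\infty}(F_1,F_2)$, proved that
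\begin{equation}\label{eq:upper}
  W_p\le\Gamma\Bigl(1-\frac p\alpha\Bigr)^{1/p}\,\WW,
  \qquad 1\le p<\alpha.
\end{equation}
His proof uses the synchronous de Haan--LePage coupling, under which $(X,Y)$ is
jointly max-stable. A lower bound for $W_p$ has to deal with all other couplings
as well.

Our first result identifies $\WW$ as a transport distance between the laws
themselves. For every pair $F_1,F_2$,
\[
  \WW^\alpha
  =\lim_{p\uparrow\alpha}\frac{W_p^p}{\Gamma(1-p/\alpha)}
  =\min_{X\sim F_1,\,Y\sim F_2}\ \sup_{t>0}\,t^\alpha\,\PP\{\norm{X-Y}>t\}.
\]
For $d\ge3$ there are also distinct laws with equality in \eqref{eq:upper} for
all $p\in[1,\alpha)$, so the constant cannot be lowered.

Our main result is the optimal converse to \eqref{eq:upper}. Define
\begin{equation}\label{eq:Phi}
  \Phi_p(\eps):=\eps^p\int_0^1\frac{t^{-p/\alpha}}{(\eps+t)^{p-1}}\,dt,
  \qquad \eps>0,
\end{equation}
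and $\Phi_p(0):=0$. We prove that, for $d\ge2$, $1\le p<\alpha$ and
$0<\eps\le1/12$,
\begin{equation}\label{eq:main}
  c\,d^{p/\alpha}\Phi_p(\eps)
  \le\inf_{F_1,F_2:\ \WW^\alpha\ge d\eps}W_p^p
  \le C\,d^{p/\alpha}\Phi_p(\eps),
\end{equation}
where $c,C>0$ depend only on $\alpha$. The factor $d$ in the constraint is the
natural scale, since $\WW^\alpha\le2d$ always holds. For fixed $p$ and
$\eps\downarrow0$,
\begin{equation}\label{eq:regimes}
  \Phi_p(\eps)\asymp
  \begin{cases}
    \eps^p, & 1\le p<p_*,\\
    \eps^p\log(1/\eps), & p=p_*,\\
    \eps^{2-p/\alpha}, & p_*<p<\alpha,
  \end{cases}
  \qquad\text{where}\quad p_*:=\frac{2\alpha}{\alpha+1}.
\end{equation}
Thus, in a fixed dimension $d\ge2$ and for small $\WW$, the best general lower
bound for $W_p$ has order $\WW^\alpha$, $\WW^\alpha\log^{1/p}(1/\WW)$ or
$\WW^{2\alpha/p-1}$ in the three cases. In the lower bound of \eqref{eq:main},
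$d$ may be replaced throughout by the larger of the two extremal coefficients.

The difficulty is that a max-stable vector hides the small coordinates of its
largest Poisson point behind the other points. We construct a dual potential for
$\WW$ that does not depend on coordinates below a local threshold. From it we
obtain test functions on which the passage from the tail measure to the law can
be inverted exactly. Each radial scale then forces a transport cost, and
\eqref{eq:Phi} is the integral of these costs. The upper bound in
\eqref{eq:main} comes from a random time change of a Poisson process.

The closest earlier results are \eqref{eq:upper} and the Stein-method upper
bounds of Costac\`eque and Decreusefond \cite{CD}. An analogous upper bound for
infinitely divisible laws, in terms of L\'evy measures, appears in \cite{CLLP}.
De Valk and Segers \cite{dVS} showed that cyclically monotone couplings of
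regularly varying laws have subsequential tail limits which couple the tail
measures; see also \cite{RSSV}. Our limit as $p\uparrow\alpha$ is in the same
spirit. The functional $\WW^\alpha$ is an unbalanced transport cost in the sense
of \cite{LMS,SS}, and the duality we start from belongs to that theory. We know
of no earlier quantitative converse to \eqref{eq:upper}.

\subsection*{Organisation of the paper}

Section~\ref{sec:prelim} provides the duality, the potential and the inversion
inequality. Section~\ref{sec:main} proves the exact formulas and the two halves
of \eqref{eq:main}. Section~\ref{sec:appl} treats the Cuadras--Aug\'e family and
the $\ell_1$-version of \eqref{eq:upper}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{\emph{Notation.}}
Throughout, $1\le p<\alpha$. The letters $c,C$ denote positive constants that
depend only on $\alpha$ and may change from line to line. Maxima of vectors are
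componentwise, and $x\vee t:=x\vee(t,\ldots,t)$ for a scalar $t$. Lipschitz
constants refer to $\norm{\cdot}$. Put
\[
  \kappa:=(1-p/\alpha)^{-1},\qquad p_0:=(1+p_*)/2,
\]
so that $1<p_0<p_*<\alpha$. We have $\Gamma(1-p/\alpha)\le\kappa$, and the ratio
of the two sides tends to one as $p\uparrow\alpha$.

The function $\Phi_p$ is increasing, and \eqref{eq:Phi} gives
\begin{equation}\label{eq:Phi-facts}
\begin{gathered}
  \Phi_p(\lambda\eps)\le\lambda^p\Phi_p(\eps)\quad(\lambda\ge1),\qquad
  \Phi_p(\eps)\ge c\kappa\eps^p\quad(\eps\le1),\\
  \Phi_p(\eps)\le C\eps^p\quad(p\le p_0).
\end{gathered}
\end{equation}
The substitution $t=\eps s$ yields \eqref{eq:regimes}.

\subsection*{Tail measures and representers}

We use the following standard facts; see \cite[Chapter~5]{Resnick}. The law
$F_k$ is that of the maximum of a Poisson process on $\R_+^d\setminus\{0\}$.
The intensity of this process is the tail measure
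\[
  \mu_k(dr,ds)=\alpha r^{-\alpha-1}\,dr\,H_k(ds),
  \qquad r>0,\quad s\in S:=\{s\in\R_+^d:\norm{s}=1\}.
\]
The extremal coefficient is $\theta_k:=H_k(S)=V_k(1,\ldots,1)\in[1,d]$. If
$X\sim F_k$, then $\PP\{\norm X\le r\}=\exp\{-\theta_kr^{-\alpha}\}$ and
\begin{equation}\label{eq:RV}
  r^\alpha\,\PP\{\norm X>r,\ X/\norm X\in\cdot\,\}\longrightarrow H_k
  \quad\text{weakly as }r\to\infty.
\end{equation}

Write $H_k(f):=\int_Sf\,dH_k$. For continuous $\alpha$-homogeneous $f$, every
representer satisfies $\E f(Z^{(k)})=H_k(f)$. By Minkowski's inequality,
\begin{equation}\label{eq:Mink}
  \bigl|H_1(b^\alpha)^{1/\alpha}-H_2(b^\alpha)^{1/\alpha}\bigr|\le\WW
\end{equation}
whenever $b\ge0$ is $1$-homogeneous and $1$-Lipschitz.

We allow representers to vanish with positive probability. This does not change
$\WW$. Indeed, if $Z'$ is an independent representer of the same law that never
vanishes, then
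\[
  (1-\delta\,\PP\{Z=0\})^{1/\alpha}Z+\delta^{1/\alpha}Z'\,\I(Z=0),
  \qquad 0<\delta<1,
\]
is a nonvanishing representer that tends to $Z$ in $L^\alpha$ as
$\delta\downarrow0$.

Given i.i.d.\ copies $(Z^{(1)}_i,Z^{(2)}_i)$ of a coupled pair of representers,
and the points $\Gamma_1<\Gamma_2<\cdots$ of an independent unit-rate Poisson
process, the associated \emph{de Haan--LePage coupling} is
\begin{equation}\label{eq:LePage}
  X=\bigvee_{i\ge1}\Gamma_i^{-1/\alpha}Z_i^{(1)},\qquad
  Y=\bigvee_{i\ge1}\Gamma_i^{-1/\alpha}Z_i^{(2)}.
\end{equation}

The three lemmas below do not use the normalisation of the margins. They hold
for any nonzero finite measures $H_1,H_2$ on $S$.

\subsection*{Homogeneous potentials}

Call $(\phi,\psi)$ \emph{admissible} if both functions are continuous and
$\alpha$-homogeneous on $\R_+^d$ and $\phi(x)-\psi(y)\le\norm{x-y}^\alpha$ for
all $x,y$. The next lemma is a special case of \cite[Theorem~1.1]{SS}. We include
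a short proof.

\begin{lemma}\label{lem:dual}
The infimum defining $\WW$ is attained, and
\[
  \WW^\alpha=\sup\{H_1(\phi)-H_2(\psi):(\phi,\psi)\text{ admissible}\}.
\]
\end{lemma}

\begin{proof}
Taking expectations shows that the supremum is at most $\WW^\alpha$. Let $K$ be
the compact set of pairs $(x,y)\in\R_+^d\times\R_+^d$ with
$\norm x\vee\norm y=1$. For $f\in C(K)$, let $P(f)$ be the supremum of
$H_1(\phi)-H_2(\psi)$ over continuous $\alpha$-homogeneous $\phi,\psi$ with
$\phi(x)-\psi(y)\le f(x,y)$ on $K$. Such pairs exist, and testing at $(s,0)$ and
$(0,s)$ shows that $P(f)$ is finite.

The functional $P$ is superadditive and positively homogeneous. The
Hahn--Banach theorem gives a linear functional $\gamma\ge P$ that agrees with
$P$ at $f_0(x,y):=\norm{x-y}^\alpha$. Since $P(f)\ge0$ for $f\ge0$, $\gamma$ is a
finite positive measure. Applying $\gamma\ge P$ to $\pm\phi(x)$ and $\pm\psi(y)$
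gives
\[
  \int\phi(x)\,d\gamma=H_1(\phi),\qquad\int\psi(y)\,d\gamma=H_2(\psi).
\]
Hence, if $(\xi,\xi')\sim\gamma/\gamma(K)$, then $\gamma(K)^{1/\alpha}(\xi,\xi')$
is a pair of representers. Its cost is $P(f_0)$, which is the stated supremum.
\end{proof}

We now replace the pair $(\phi,\psi)$ by a single potential $u$. One function
$\tau$ both controls the slope of $u$ and gives a level below which $u$ ignores
coordinates.

\begin{lemma}\label{lem:potential}
Suppose that $\WW>0$. There are an $\alpha$-homogeneous function $u$ and a
$1$-homogeneous, $1$-Lipschitz function $\tau\ge0$ on $\R_+^d$ such that, for all
$x,y$,
\begin{enumerate}[{\upshape(a)}]
\item $|u(x)-u(y)|\le C(\tau(x)+\norm{x-y})^{\alpha-1}\norm{x-y}$ and
  $|u(x)|\le C\tau(x)^{\alpha-1}\norm x$;
\item $u(x\vee t)=u(x)$ for $0\le t\le\tau(x)$;
\item $H_1(u)-H_2(u)\ge c\{\WW^\alpha+H_1(\tau^\alpha)+H_2(\tau^\alpha)\}$.
\end{enumerate}
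\end{lemma}

\begin{proof}
Choose an admissible pair with $H_1(\phi)-H_2(\psi)\ge\WW^\alpha/2$, and consider
the Hopf--Lax regularisation
\[
  v(x):=\max_{z\in\R_+^d}\{\phi(z)-2\norm{x-z}^\alpha\}.
\]
The maximum exists because $\phi(z)\le\norm z^\alpha$. The function $v$ is
$\alpha$-homogeneous, and $v\ge\phi$. For each $x$, choose a maximiser and let
$\rho(x)$ be its distance from $x$. Put $h:=\norm{x-y}$. Using this maximiser in
the definition of $v(y)$ and in the admissibility inequality, we get
\begin{align}
  v(y)&\ge v(x)+2\rho(x)^\alpha-2(\rho(x)+h)^\alpha,\label{eq:v1}\\
  \psi(y)&\ge v(x)+2\rho(x)^\alpha-(\rho(x)+h)^\alpha.\label{eq:v2}
\end{align}
Taking $y=x$ in \eqref{eq:v2} gives $g:=\psi-v\ge\rho^\alpha$.

Let $s:=g(y)^{1/\alpha}+h$. By \eqref{eq:v1} with $x$ and $y$ interchanged,
$v(y)-v(x)\le2s^\alpha$. Thus $\psi(y)-v(x)\le3s^\alpha$, and \eqref{eq:v2}
yields
\[
  2\rho(x)^\alpha\le(\rho(x)+s)^\alpha+3s^\alpha\le(\rho(x)+4s)^\alpha.
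\]
Therefore $\rho(x)\le Cs$ for every $y$. The function
\[
  b(x):=\inf_{y\in\R_+^d}\{g(y)^{1/\alpha}+\norm{x-y}\}
\]
is $1$-homogeneous and $1$-Lipschitz, with $\rho\le Cb$ and $b^\alpha\le g$.
Applying \eqref{eq:v1} in both directions now gives
\begin{equation}\label{eq:v-slope}
  |v(x)-v(y)|\le C_1(b(x)+h)^{\alpha-1}h.
\end{equation}
Moreover, $v\ge\phi$, $v=\psi-g$ and \eqref{eq:Mink} imply
\begin{equation}\label{eq:v-gap}
  H_1(v)-H_2(v)\ge\tfrac12\WW^\alpha+H_2(b^\alpha)
  \ge c_1\{\WW^\alpha+H_1(b^\alpha)+H_2(b^\alpha)\}.
\end{equation}
Here $c_1,C_1>0$ depend only on $\alpha$.

Set $\lambda:=\min\{1/2,\,c_1/(2^{\alpha+1}C_1)\}$. Let $\tau(x)$ be the unique
fixed point of the contraction $t\mapsto\lambda b(x\vee t)$ of $[0,\infty)$, and
define
\[
  \bar x:=x\vee\tau(x),\qquad u(x):=v(\bar x).
\]
By uniqueness, $\tau$ is $1$-homogeneous, so $u$ is $\alpha$-homogeneous. Since
\[
  |\tau(x)-\tau(y)|\le\lambda\norm{\bar x-\bar y}
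  \le\lambda\max\{h,|\tau(x)-\tau(y)|\},
\]
both $\tau$ and $x\mapsto\bar x$ are $1$-Lipschitz. As
$b(\bar x)=\tau(x)/\lambda$, the first inequality in (a) follows from
\eqref{eq:v-slope}. The second follows from the first by taking $y=(1+\delta)x$
and letting $\delta\downarrow0$.

If $t\le\tau(x)$, then $(x\vee t)\vee\tau(x)=\bar x$. Uniqueness of the fixed
point gives $\tau(x\vee t)=\tau(x)$, and (b) follows.

Finally, $\norm{\bar x-x}\le\tau(x)$ gives $\tau\le\lambda(b+\tau)$, so
$\tau\le2\lambda b\le b$. By \eqref{eq:v-slope},
\[
  |u-v|\le2^\alpha C_1\lambda\,b^\alpha\le\tfrac12c_1b^\alpha.
\]
Together with \eqref{eq:v-gap}, this proves (c).
\end{proof}

\subsection*{From the laws to the tail measures}

The next lemma inverts a Poisson exponential by a power series. For sums, this
is the idea of decompounding; see \cite{BG}.

Assume that $\theta_1,\theta_2\le1/16$, which can be arranged by a common
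dilation of the two laws. Let $\nu_k$ be the restriction of $\mu_k$ to
$\{\norm x>1\}$, which has mass $\theta_k$, and put
\[
  L:=\nu_1+\nu_2+(\tfrac14-\theta_1-\theta_2)\delta_0.
\]
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with law $4L$. Let $N$ be independent of
them, with $\PP\{N=n\}=2^{-n-1}$ for $n\ge0$, and set
\begin{equation}\label{eq:M}
  M:=\xi_1\vee\cdots\vee\xi_N\qquad(M:=0\text{ if }N=0).
\end{equation}

\begin{lemma}\label{lem:inversion}
Let $\theta_1,\theta_2\le1/16$, and let $f$ be a bounded Borel function on
$\R_+^d$ with $f(0)=0$ and $f(x\vee1)=f(x)$ for all $x$. For every coupling
$(X,Y)$ of $F_1,F_2$ that is independent of $M$,
\[
  \Bigl|\int f\,d\mu_1-\int f\,d\mu_2\Bigr|\le2\,\E|f(X\vee M)-f(Y\vee M)|.
\]
\end{lemma}

\begin{proof}
For finite signed measures on $\R_+^d$, let $\sigma\sigma'$ be the image of
$\sigma\otimes\sigma'$ under $(x,y)\mapsto x\vee y$. This defines a commutative
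Banach algebra with unit $\delta_0$, and the variation measures satisfy
$|\sigma\sigma'|\le|\sigma|\,|\sigma'|$.

Put $L_k:=\nu_k-\theta_k\delta_0$. Then $|L_k|\le L$, and $\exp(L_k)$ is the law
of the maximum of those Poisson points of $F_k$ whose norm exceeds one. We have
\[
  \exp(L_1)-\exp(L_2)=(L_1-L_2)G,\qquad
  G:=\int_0^1\exp\{tL_1+(1-t)L_2\}\,dt.
\]
The measure $|G-\delta_0|$ is bounded by $\sum_{n\ge1}L^n$, which has mass $1/3$.
Hence $G$ is invertible, and
\[
  |G^{-1}|\le\sum_{j\ge0}\Bigl(\sum_{n\ge1}L^n\Bigr)^j
  \le\sum_{n\ge0}2^nL^n=2\,\Law(M).
\]
The function $f$ vanishes on $[0,1]^d$, so $\int f\,dL_k=\int f\,d\mu_k$. Points
of norm at most one do not affect the value of $f$ at a maximum. Integrating $f$
against $L_1-L_2=G^{-1}\{\exp(L_1)-\exp(L_2)\}$ therefore gives
\[
  \int f\,d\mu_1-\int f\,d\mu_2
  =\int\E\{f(X\vee z)-f(Y\vee z)\}\,G^{-1}(dz),
\]
and the claim follows.
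\end{proof}

\section{Main results}\label{sec:main}

In all statements of this section, $\alpha>1$ and $F_1,F_2$ are $d$-variate
max-stable laws with unit-$\alpha$-Fr\'echet margins.

\subsection{Exact formulas for the representer cost}

\begin{theorem}[Optimality of the de Haan--LePage coupling]\label{thm:exact}
\leavevmode
\begin{enumerate}[{\upshape(i)}]
\item For every pair $F_1,F_2$,
\[
  \lim_{p\uparrow\alpha}\frac{W_p^p}{\Gamma(1-p/\alpha)}=\WW^\alpha.
\]
\item For every pair $F_1,F_2$,
\[
  \min_{X\sim F_1,\,Y\sim F_2}\ \sup_{t>0}\,t^\alpha\,\PP\{\norm{X-Y}>t\}
  =\WW^\alpha,
\]
and a de Haan--LePage coupling attains the minimum.
\item For every $d\ge3$, there are $F_1\ne F_2$ with equality in
\eqref{eq:upper} for all $p\in[1,\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix an admissible pair $(\phi,\psi)$. Let $\phi_p,\psi_p$ be the
$p$-homogeneous functions that agree with $\phi,\psi$ on $S$. As
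$p\uparrow\alpha$, they converge to $\phi,\psi$ uniformly on $[0,1]^d$. By
homogeneity, there are $\delta_p\to0$ such that
\[
  \phi_p(x)-\psi_p(y)\le\norm{x-y}^p+\delta_p(\norm x^p+\norm y^p),
  \qquad x,y\in\R_+^d.
\]
For $X\sim F_1$ and $Y\sim F_2$, both $\E\norm X^p$ and $\E\norm Y^p$ are at most
$d\kappa$. Hence
\[
  W_p^p\ge\E\phi_p(X)-\E\psi_p(Y)-o(\kappa).
\]
For fixed $R>0$ we have $\int_R^\infty pr^{p-\alpha-1}dr\sim\kappa$. Thus
\eqref{eq:RV} gives
\[
  \frac{\E\phi_p(X)}{\kappa}
  =\frac1\kappa\int_0^\infty pr^{p-1}\,\E\{\phi(X/\norm X);\norm X>r\}\,dr
  \longrightarrow H_1(\phi),
\]
and similarly for $Y$. By Lemma~\ref{lem:dual},
$\liminf W_p^p/\kappa\ge\WW^\alpha$. The matching upper bound follows from
\eqref{eq:upper}.

(ii) If the supremum for some coupling equals $m<\infty$, then
$W_p^p\le1+mp/(\alpha-p)$, and (i) gives $m\ge\WW^\alpha$. Conversely, use an
optimal pair of representers in \eqref{eq:LePage}. As in \cite{Hashorva},
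\[
  \PP\{\norm{X-Y}>t\}
  \le\PP\Bigl\{\sup_i\Gamma_i^{-1/\alpha}\norm{Z^{(1)}_i-Z^{(2)}_i}>t\Bigr\}
  =1-e^{-\WW^\alpha t^{-\alpha}}\le\WW^\alpha t^{-\alpha}.
\]

(iii) Let $Z^{(1)}=(1,\ldots,1)$. Let $Z^{(2)}$ have one uniformly chosen
coordinate equal to $1+h$ and all others equal to $1-h'$, where
$(1+h)^\alpha+(d-1)(1-h')^\alpha=d$. As $h\downarrow0$, we have
$h'/h\to1/(d-1)<1$. So $\WW\le h$ for small $h>0$. The norms $\norm X$ and
$\norm Y$ are Fr\'echet with scales $1$ and $1+h$. Minkowski's inequality gives
$W_p\ge h\,\Gamma(1-p/\alpha)^{1/p}$, which forces equality in \eqref{eq:upper}.
\end{proof}

\begin{remark}[The range of $p$]
If $F_1\ne F_2$, then $\WW>0$ by \eqref{eq:upper}, and $W_p\to\infty$ as
$p\uparrow\alpha$. Thus no coupling of distinct laws has
$\E\norm{X-Y}^\alpha<\infty$.
\end{remark}

\subsection{The converse inequality}

\begin{theorem}[Lower bound for all couplings]\label{thm:lower}
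There is $c>0$, depending only on $\alpha$, such that for all $d$, all
$F_1,F_2$, all $1\le p<\alpha$ and all $\theta\ge\theta_1\vee\theta_2$,
\begin{equation}\label{eq:lower}
  W_p^p\ge c\,\theta^{p/\alpha}\,\Phi_p(\WW^\alpha/\theta).
\end{equation}
In particular, one may take $\theta=d$.
\end{theorem}

\begin{proof}
We may assume that $\WW>0$. Dilate both laws by $(16\theta)^{-1/\alpha}$. This
multiplies $W_p$ and $\WW$ by that factor and makes $\theta_1,\theta_2\le1/16$.
By \eqref{eq:Phi-facts}, it suffices to prove $W_p^p\ge c\,\Phi_p(\WW^\alpha)$
for the dilated laws, to which all notation now refers. Take $u,\tau$ from
Lemma~\ref{lem:potential}, note that $\tau(x)\le\norm x$, and put
\[
  A:=H_1(u)-H_2(u)\ge c\,\WW^\alpha.
\]
Let $(X,Y)$ be any coupling, and set $D:=\norm{X-Y}$. We shall prove that
\begin{equation}\label{eq:goal}
  \E D^p\ge c\,\Phi_p(A).
\end{equation}

\emph{Step 1: test functions.}
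Let $a(t):=\min\{(t-1)_+,1\}$. For $r\ge1$, define
\[
  g_r(x):=a(\norm x/r)\,u(x\vee1),\qquad
  f_r(x):=g_r(x)-2^\alpha g_r(x/2),
\]
and let $B_r:=\{x:r\le\norm x\le4r\}$. By the homogeneity of $u$,
\begin{equation}\label{eq:split}
  f_r(x)=\sigma_r(x)\,u(x\vee1)+a\Bigl(\frac{\norm x}{2r}\Bigr)\Delta(x),
\end{equation}
where
\[
  \sigma_r(x):=a\Bigl(\frac{\norm x}r\Bigr)-a\Bigl(\frac{\norm x}{2r}\Bigr),
  \qquad\Delta(x):=u(x\vee1)-u(x\vee2).
\]
The function $\sigma_r$ takes values in $[0,1]$, is $r^{-1}$-Lipschitz, and
vanishes outside $B_r$.

By Lemma~\ref{lem:potential}(b), $\Delta(x)=0$ when $\tau(x)\ge2$. When
$\tau(x)<2$, both $\tau(x\vee1)$ and $\tau(x\vee2)$ are at most $4$. Part (a)
then gives $|\Delta(x)|\le C$, and also $|\Delta(x)-\Delta(y)|\le C\norm{x-y}$
for $\norm{x-y}\le1$. Hence $\Delta$ is bounded by $C$ and is $C$-Lipschitz on
all of $\R_+^d$. In particular, $f_r$ is bounded. Since $r\ge1$, it also
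satisfies $f_r(0)=0$ and $f_r(x\vee1)=f_r(x)$.

For $R\ge4r$, the homogeneity of $\mu_k$ and $u$ gives
\[
  \int_{\norm x\le R}f_r\,d\mu_k
  =\int_{R/2<\norm x\le R}g_r\,d\mu_k
  =\int_{1/2<\norm x\le1}u(x\vee R^{-1})\,\mu_k(dx).
\]
Letting $R\to\infty$, we obtain
\begin{equation}\label{eq:Frullani}
  \int f_r\,d\mu_1-\int f_r\,d\mu_2=(\alpha\log2)\,A
  \qquad\text{for every }r\ge1.
\end{equation}

We claim that, with $h:=\norm{x-y}$,
\begin{equation}\label{eq:increment}
  |f_r(x)-f_r(y)|\le C\sum_{z=x,y}
  \Bigl[h\,\I(\norm z\ge r)
  +\bigl(\tau(z)^{\alpha-1}h+r^{\alpha-p}h^p\bigr)\I(z\in B_r)\Bigr].
\end{equation}
The second term of \eqref{eq:split} is $C$-Lipschitz and vanishes for
$\norm x\le r$, so its increment obeys this bound. The increment of the first
term is zero unless one of the two points, say $x$, lies in $B_r$. In that case
it is at most
\[
  \frac hr\,|u(x\vee1)|+\sigma_r(y)\,|u(x\vee1)-u(y\vee1)|
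  \le C(\tau(x)+1)^{\alpha-1}h+C\sigma_r(y)h^\alpha,
\]
by Lemma~\ref{lem:potential}(a). If $\sigma_r(y)\ne0$, then $h\le4r$ and
$h^\alpha\le Cr^{\alpha-p}h^p$. This proves \eqref{eq:increment}.

\emph{Step 2: passing to the coupling.}
Take $M$ from \eqref{eq:M}, independent of $(X,Y)$, and put $U_1:=X\vee M$ and
$U_2:=Y\vee M$. Then $\norm{U_1-U_2}\le D$. Lemma~\ref{lem:inversion},
\eqref{eq:Frullani} and \eqref{eq:increment} give, for $r\ge1$,
\begin{equation}\label{eq:three}
\begin{split}
  A\le C\sum_{k=1}^2\Bigl[&\E\{D;\norm{U_k}\ge r\}
  +\E\{\tau(U_k)^{\alpha-1}D;U_k\in B_r\}\\
  &+r^{\alpha-p}\,\E\{D^p;U_k\in B_r\}\Bigr].
\end{split}
\end{equation}
With $r=1$ and $p=1$, this yields $A\le C\,\E D$. By Jensen's inequality and
\eqref{eq:Phi-facts}, \eqref{eq:goal} follows for $p\le p_0$.

From now on let $p_0\le p<\alpha$, and put
\[
  q:=\frac p{p-1},\qquad\beta:=(\alpha-1)q.
\]
Both numbers are bounded in terms of $\alpha$, and
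\begin{equation}\label{eq:beta}
  \beta-\alpha=\frac{\alpha-p}{p-1}\ge\frac1\kappa,
  \qquad\frac{\beta-\alpha}q=\frac{\alpha-p}p.
\end{equation}

\emph{Step 3: moments on a shell.}
Let $\mu:=\mu_1+\mu_2$. In law, $U_k$ is the maximum of a point process
consisting of a Poisson process with intensity $\mu_k$ and, independently, the
nonzero points among $\xi_1,\ldots,\xi_N$. Since $\E N=1$ and $\E N(N-1)=2$, its
mean measure is at most $5\mu$, and its second factorial moment measure is at
most $41\,\mu\otimes\mu$.

Let $z^*$ be a point of largest norm, and let $\zeta$ be the largest norm among
the other points. Then $\zeta\le\norm{z^*}=\norm{U_k}$ and
$\norm{U_k-z^*}\le\zeta$. Counting points and pairs of points gives
\[
  \PP\{\norm{U_k}\ge r\}\le Cr^{-\alpha},\qquad
  \PP\{\norm{U_k}\ge r,\ \zeta>t\}\le Cr^{-\alpha}t^{-\alpha},
  \qquad r,t>0.
\]
The first bound implies
\begin{equation}\label{eq:mom1}
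  \E\{\norm{U_k}/r;\norm{U_k}\ge r\}\le Cr^{-\alpha}.
\end{equation}
By Lemma~\ref{lem:potential}(c),
\[
  \int_{B_r}\tau^\beta\,d\mu
  \le(4r)^{\beta-\alpha}(\alpha\log4)\{H_1(\tau^\alpha)+H_2(\tau^\alpha)\}
  \le Cr^{\beta-\alpha}A.
\]
Since $\tau(U_k)\le\tau(z^*)+\zeta$, we conclude from \eqref{eq:beta} that
\begin{equation}\label{eq:mom2}
\begin{split}
  \E\{\tau(U_k)^\beta;U_k\in B_r\}
  &\le C\int_{B_r}\tau^\beta\,d\mu
  +Cr^{-\alpha}\int_0^{4r}t^{\beta-\alpha-1}\,dt\\
  &\le Cr^{\beta-\alpha}(A+\kappa r^{-\alpha}).
\end{split}
\end{equation}

\emph{Step 4: integration over scales.}
Define
\[
  J(r):=r^{\alpha-p}\sum_{k=1}^2
  \E\bigl\{D^p\,(r/\norm{U_k})^{p-1};\norm{U_k}\ge r\bigr\}.
\]
By Fubini's theorem,
\begin{equation}\label{eq:Fubini}
  \int_0^\infty r^{p-\alpha}J(r)\,\frac{dr}r=\frac2{p-1}\,\E D^p\le C\,\E D^p.
\end{equation}
On $\{U_k\in B_r\}$ the weight $(r/\norm{U_k})^{p-1}$ is at least
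$4^{1-\alpha}$. So the third term in \eqref{eq:three} is at most $CJ(r)$. By
H\"older's inequality, \eqref{eq:mom1} and \eqref{eq:mom2}, the first two terms
are at most
\[
  C\{r^{p-\alpha}J(r)\}^{1/p}\,r^{-\alpha/q}
  \quad\text{and}\quad
  C\{r^{p-\alpha}J(r)\}^{1/p}\{r^{\beta-\alpha}(A+\kappa r^{-\alpha})\}^{1/q},
\]
respectively. Using $r\ge1$ and \eqref{eq:beta}, we arrive at
\[
  A\le CJ(r)^{1/p}(A+\kappa r^{-\alpha})^{1/q}+CJ(r).
\]
One of the two summands is at least $A/2$. In either case,
\[
  J(r)\ge\frac{c\,A^p}{(A+\kappa r^{-\alpha})^{p-1}},\qquad r\ge1.
\]
Insert this in \eqref{eq:Fubini} and substitute $t=\kappa r^{-\alpha}$. The
result is
\[
  \E D^p\ge c\,\kappa^{-1/\kappa}A^p
  \int_0^\kappa\frac{t^{-p/\alpha}}{(A+t)^{p-1}}\,dt.
\]
As $\kappa\ge1$ and $\kappa^{-1/\kappa}\ge e^{-1/e}$, this proves
\eqref{eq:goal}.
\end{proof}

\begin{remark}[Growing dimension]\label{rem:growing}
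Fix $1\le p<\alpha$ and consider a sequence of pairs of laws, of arbitrary
dimensions, with $\theta=\theta_1\vee\theta_2$. By \eqref{eq:upper} and
\eqref{eq:lower}, $\theta^{-1/\alpha}W_p\to0$ if and only if
$\theta^{-1/\alpha}\WW\to0$.
\end{remark}

\subsection{Sharpness via a time-change coupling}

The extremal laws are of Marshall--Olkin type \cite{MO}: their angular measures
are carried by vectors with entries in $\{0,1\}$. One pair serves for all $p$.

\begin{theorem}[Sharpness in every dimension]\label{thm:sharp}
There is $C$, depending only on $\alpha$, with the following property. For every
$d\ge2$ and $0<\eps\le1/12$, there are Marshall--Olkin laws $F_1,F_2$ such that
\[
  \WW^\alpha\ge d\eps
  \qquad\text{and}\qquad
  W_p^p\le C\,d^{p/\alpha}\Phi_p(\eps)\quad\text{for all }1\le p<\alpha.
\]
Together with Theorem~\ref{thm:lower}, this proves \eqref{eq:main}.
\end{theorem}

\begin{proof}
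Put
\[
  m:=\lfloor d/2\rfloor\ge d/3,\qquad\eta:=6\eps\le\tfrac12,\qquad
  \chi:=m(1-e^{-\eta/m})\le\eta.
\]
We construct vectors with $2m$ coordinates. If $d$ is odd, we repeat the last
coordinate of each, which affects none of the estimates.

\emph{The coupling.}
Let $(\Gamma_i)$ and $(T_i)$ be the increasing points of two unit-rate Poisson
processes on $(0,\infty)$. Let $(I_i)$ and $(I_i')$ be i.i.d.\ uniform labels in
$\{1,\ldots,m\}$. All four sequences are independent. Define
\[
  N(t):=\#\{i:\Gamma_i\le t\},\qquad
  \Lambda(t):=(1-\chi)t+\eta N(t),\qquad
  T_i':=\inf\{t:\Lambda(t)\ge T_i\}.
\]
Thus $T_i'\le t$ if and only if $T_i\le\Lambda(t)$. For $1\le j\le m$, set
\[
\begin{gathered}
  X_j=Y_j:=\max_{i:I_i=j}(m/\Gamma_i)^{1/\alpha},\\
  X_{m+j}:=\max_{i:I_i'=j}(m/T_i)^{1/\alpha},\qquad
  Y_{m+j}:=\max_{i:I_i'=j}(m/T_i')^{1/\alpha}.
\end{gathered}
\]
Let $F_1,F_2$ be the laws of $X,Y$. The $2m$ coordinates of $X$ are independent
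and unit-$\alpha$-Fr\'echet.

\emph{The law of $Y$.}
Fix $x\in(0,\infty)^{2m}$ and put $t_j:=mx_j^{-\alpha}$. Given $(\Gamma_i,I_i)$,
the event that $Y_j\le x_j$ for all $j>m$ has probability
$\exp\{-\sum_{j>m}\Lambda(t_j)/m\}$ almost surely. Hence
\[
  F_2(x)=\exp\Bigl\{-(1-\chi)\sum_{j>m}x_j^{-\alpha}\Bigr\}\,
  \E\prod_{i\ge1}\Bigl[\I(\Gamma_i>t_{I_i})
  \prod_{j>m}e^{-(\eta/m)\I(\Gamma_i\le t_j)}\Bigr].
\]
Let $B$ be a random set that contains one uniform element of $\{1,\ldots,m\}$
and, independently, each of $m+1,\ldots,2m$ with probability $1-e^{-\eta/m}$. At
$\Gamma_i=s$, the average of the square bracket over the label is
$\PP\{\max_{j\in B}t_j<s\}$. The Poisson product formula gives
\begin{equation}\label{eq:V2}
  V_2(x)=m\,\E\max_{j\in B}x_j^{-\alpha}+(1-\chi)\sum_{j>m}x_j^{-\alpha}.
\end{equation}
So $F_2$ is a max-stable Marshall--Olkin law, and its margins are
unit-$\alpha$-Fr\'echet by the choice of $\chi$.

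Apply \eqref{eq:Mink} to $b(x):=\min\{\max_{j\le m}x_j,\max_{j>m}x_j\}$. Since
$H_1(b^\alpha)=0$, we get
\begin{equation}\label{eq:W-example}
  \WW^\alpha\ge H_2(b^\alpha)=m(1-e^{-\eta})\ge m\eta/2\ge d\eps.
\end{equation}

\emph{The transport cost.}
We have
\[
  \norm{X-Y}\le m^{1/\alpha}D,\qquad
  D:=\sup_{i\ge1}\bigl|T_i^{-1/\alpha}-(T_i')^{-1/\alpha}\bigr|.
\]
We use twice that $1-s^{1/\alpha}\le1-s$ for $s\in[0,1]$. First,
$T_i'\le T_i/(1-\eta)$, so
\[
  T_i^{-1/\alpha}-(T_i')^{-1/\alpha}\le\eta\,T_1^{-1/\alpha}.
\]
Second, suppose that $T_i'<T_i$. Then
$T_i\le\Lambda(T_i')\le T_i'+\eta N(T_i')$ forces $\Gamma_1\le T_i'$, and
\[
  (T_i')^{-1/\alpha}-T_i^{-1/\alpha}
  \le\Gamma_1^{-1/\alpha}\Bigl(1-\frac{T_i'}{T_i}\Bigr)
  \le\Gamma_1^{-1/\alpha}\min\Bigl\{1,\frac{\eta N(T_i)}{T_i}\Bigr\}.
\]
Let $Q:=\sup_{t\ge1}N(\Gamma_1+t)/t$. Then $Q\ge1$, $N(t)\le Q\,(t\vee1)$, and
$Q$ is independent of $\Gamma_1$ and $(T_i)$. Also
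$Q\le2\sup_{n\in\mathbb N}N(\Gamma_1+n)/n$, so Doob's inequality for averages of
i.i.d.\ variables gives $\E Q^\alpha\le C$. Separating the cases $T_i>1$ and
$T_i\le1$, we obtain
\[
  D^p\le\eta^pT_1^{-p/\alpha}
  +Q^p\,\Gamma_1^{-p/\alpha}\Bigl[\eta^p
  +\sum_{i:\,\Gamma_1<T_i\le1}\Bigl(\frac{2\eta}{\eta+T_i}\Bigr)^p\Bigr].
\]
For $p_0\le p<\alpha$, taking expectations and using \eqref{eq:Phi-facts} yields
\[
  \E D^p\le C\kappa\eta^p
  +C\eta^p\int_0^1s^{-p/\alpha}\int_s^\infty\frac{dt}{(\eta+t)^p}\,ds
  \le C\,\Phi_p(\eta).
\]
For $p\le p_0$, Jensen's inequality and \eqref{eq:Phi-facts} then give
\[
  \E D^p\le(\E D^{p_0})^{p/p_0}\le C\eta^p\le C\,\Phi_p(\eta).
\]
Since $\Phi_p(\eta)\le6^p\Phi_p(\eps)$, the theorem follows.
\end{proof}

\begin{remark}[Origin of the threshold]
Informally, for $\eta\le t\le1$, the event that $\Gamma_1<T_1$ and both are of
order $t$ has probability of order $t^2$. On this event $T_1$ moves by about
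$\eta$, so $T_1^{-1/\alpha}$ moves by about $\eta t^{-1-1/\alpha}$. This scale
contributes $\eta^pt^{2-p-p/\alpha}$ to the cost. All dyadic scales contribute
equally exactly when $p=p_*$.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{The Cuadras--Aug\'e family}

Let $d=2$, let $F_1$ have independent coordinates, and let $F_2$ have the
Cuadras--Aug\'e copula \cite{CA} with tail dependence coefficient $\chi$, so that
\[
  V_2(x)=(1-\chi)(x_1^{-\alpha}+x_2^{-\alpha})
  +\chi\max\{x_1^{-\alpha},x_2^{-\alpha}\}.
\]
For $0<\chi\le1/3$ and $1\le p<\alpha$,
\begin{equation}\label{eq:CA}
  c\,\Phi_p(\chi)\le W_p^p\le C\,\Phi_p(\chi).
\end{equation}
Indeed, this is \eqref{eq:V2} with $m=1$ and
$\eta=-\log(1-\chi)\le\min\{2\chi,1/2\}$, which gives the upper bound. The lower
bound follows from Theorem~\ref{thm:lower}, because $\WW^\alpha\ge\chi$ by
\eqref{eq:W-example}. All three regimes of \eqref{eq:regimes} therefore occur in
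this classical family.

In contrast, every de Haan--LePage coupling of these two laws satisfies
\begin{equation}\label{eq:CA-LePage}
  \E\norm{X-Y}^p\ge e^{-4}2^{-\alpha}\chi.
\end{equation}
To see this, consider the Poisson points
$(x,y)=\Gamma_i^{-1/\alpha}(Z^{(1)}_i,Z^{(2)}_i)$. The mean number of points
outside $[0,1]^4$ is at most $4$. The mean number with $\norm{x-y}>2$ is at least
$2^{-\alpha}\WW^\alpha\ge2^{-\alpha}\chi$. So, with probability at least
$e^{-4}2^{-\alpha}\chi$, exactly one point lies outside the cube and that point
has $\norm{x-y}>2$. On this event $\norm{X-Y}>1$.

For fixed $1<p<\alpha$, we have $\Phi_p(\chi)=o(\chi)$ as $\chi\downarrow0$.
Hence \eqref{eq:CA} and \eqref{eq:CA-LePage} show that the best de Haan--LePage
coupling can exceed the optimal $L^p$ cost by an arbitrarily large factor,
although such couplings attain the optimal weak-$L^\alpha$ cost.

\subsection{The coordinatewise bound}

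Let $W_{p,\|\cdot\|_1}$ be the $p$-Wasserstein distance between $F_1$ and $F_2$
for the $\ell_1$-norm. The second inequality of \cite[Theorem~3.3]{Hashorva}
states that, for $1\le p<\alpha$,
\[
  W_{p,\|\cdot\|_1}\le\Gamma\Bigl(1-\frac p\alpha\Bigr)^{1/p}\mathfrak C,
  \qquad
  \mathfrak C:=\inf_{Z^{(1)},Z^{(2)}}\sum_{j=1}^d
  \bigl(\E|Z^{(1)}_j-Z^{(2)}_j|^\alpha\bigr)^{1/\alpha}.
\]
Here the analogue of Remark~\ref{rem:growing} fails. For the laws of
Theorem~\ref{thm:sharp} with $\eps=1/12$ and $d=2m\to\infty$, and every fixed
$1\le p<\alpha$,
\begin{equation}\label{eq:l1}
  \frac{\mathfrak C}d\ge\frac1{24},
  \qquad\text{whereas}\qquad
  \frac{W_{p,\|\cdot\|_1}}d\longrightarrow0.
\end{equation}

Indeed, for any coupled representers, the summands $c_j$ in the definition of
$\mathfrak C$ satisfy $c_j^\alpha\le2$. Therefore
\[
  \sum_jc_j\ge\frac12\sum_jc_j^\alpha\ge\frac12\WW^\alpha\ge\frac d{24}.
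\]
For the second claim, use the time-change coupling. By symmetry and Minkowski's
inequality,
\[
  W_{p,\|\cdot\|_1}\le m\bigl(\E|X_{m+1}-Y_{m+1}|^p\bigr)^{1/p}.
\]
Let $i$ be the first index with $I_i'=1$. Then $T_i/m$ is standard exponential
and independent of $(\Gamma_n)$, and $Y_{m+1}/X_{m+1}=(T_i/T_i')^{1/\alpha}$. As
$m\to\infty$, we have $\chi\to\eta$. The law of large numbers therefore gives
$\Lambda(sT_i)/T_i\to s$ in probability for every $s>0$, and so $T_i'/T_i\to1$ in
probability. Both $X_{m+1}$ and $Y_{m+1}$ are unit-$\alpha$-Fr\'echet for every
$m$, so their difference tends to zero in $L^p$ by uniform integrability. This
proves \eqref{eq:l1}.

\end{document}
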